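# Minimax rates for manifold estimation when the intrinsic metric is known

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Zhou (2015) identified $(\log n/n)^{2/d}$ as the minimax Hausdorff rate for estimating a closed $d$ dimensional manifold with reach bounded below. This paper asks how far the rate improves, for noiseless samples, when the manifold is known to be an isometric copy of a given template. If the template is $C^2$, satisfies the model constraints strictly and lies in a hyperplane, it does not improve at all. The round sphere in $\mathbb R^{d+2}$ is an example. For connected hypersurfaces of dimension $d\ge3$, with $C^j$ copies of templates having $k$ bounded derivatives, $2\le j<k$, the worst-case rate over templates is $(\log n/n)^{k/d}$ when $k\le 2j+2$. For every larger $k$ it is $n^{-(2j+2)/d}$, with no logarithm. The estimator that attains these rates does not use the template.

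**MSC subject classifications:** Primary 62C20, 62G05; secondary 53C24.

**Keywords and phrases:** minimax lower bound, manifold estimation, isometric embedding, rigidity, saturation.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be drawn independently from a distribution on an unknown closed $d$ dimensional manifold $M\subset\mathbb R^D$, which is to be estimated in the Hausdorff distance $H$. Write $\gamma_n=n^{-1}\log n$. Under a lower bound on the reach, Genovese et al. (2012) attained the rate $\gamma_n^{2/d}$, and Kim and Zhou (2015) proved that it is optimal.

The manifolds in Kim and Zhou's proof carry many bumps, each pointing inward or outward. The two versions of a bump are mirror images, so all these manifolds are isometric to one another. Their common metric, however, changes with $n$, and its curvature oscillates at the scale of the gaps in the sample. This raises the question studied here: what is the rate if $M$ is known to be isometric to a given *smooth* manifold $M_0$? We call $M_0$ the template and $M$ a copy of it.

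If the ambient space has one dimension more than the template uses, the rate remains $\gamma_n^{2/d}$ (Theorem 1). For hypersurfaces of dimension $d\ge3$ the metric does help, but only up to a point. For $C^2$ copies of templates with $k$ bounded derivatives, the rate in the worst case over templates is

$$
\gamma_n^{k/d}\quad(3\le k\le6),\qquad\qquad n^{-6/d}\quad(k\ge7).
$$

For $C^j$ copies, $2\le j<k$, the number $6$ becomes $2j+2$ (Corollary 4).

Computable estimators with the rate $\gamma_n^{2/d}$ are given by Aamari and Levrard (2018) and Divol (2021). The closest statistical result is that of Aamari and Levrard (2019), who obtain $\gamma_n^{k/d}$ when $M$ itself has $k$ bounded derivatives. Our hypersurfaces have in general only $j+1$ bounded derivatives, so for smooth templates the exponent here is twice the one that smoothness alone would give. Arias-Castro and Chau (2020) study manifolds isometric to a convex domain, with distances and coordinates as the targets. Reconstruction from a template is also a standard problem in computer vision (Bartoli et al., 2015). We know of no earlier minimax rates for closed manifolds with a prescribed metric.

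The geometric ideas that we start from are classical. Reflecting a piece of a hypersurface, and composing an embedding with a bending of the ambient space, are familiar ways to produce isometric copies (Spivak, 1979, Chapter 12; Dajczer and Tojeiro, 2019). By a theorem of Sacksteder (1962), the metric of a closed hypersurface of dimension at least three determines its second fundamental form up to a sign at each point. Sign changes like Kim and Zhou's are thus the only freedom left. Our main work is to find how much error such sign changes can hide from a sample, and in how many places.

Section 2 states the theorems, Section 3 proves them, and Section 4 contains the proofs of the lemmas.

## 2. Main theorems

All manifolds are compact, connected, $d$ dimensional and without boundary. Fix a compact set $\mathcal K\subset\mathbb R^D$ with nonempty interior. Let $\mathcal M(\kappa)$ be the set of manifolds in $\mathcal K$ whose reach $\Delta(M)$ is at least $\kappa$. Let $\mathcal G(M)$ be the set of distributions whose density with respect to the uniform distribution on $M$ lies in $[b_1,b_2]$, where $0<b_1\le1\le b_2$. For $\mathcal C\subset\mathcal M(\kappa)$ put

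$$
R_n(\mathcal C)=\inf_{\hat M}\ \sup_{M\in\mathcal C}\ \sup_{Q\in\mathcal G(M)}\mathbb E_{Q^n}H(\hat M,M).
$$

For a template $M_0$ of class $C^j$, define

$$
\mathcal I_j(M_0)=\{G(M_0)\in\mathcal M(\kappa):\ G:M_0\to\mathbb R^D\text{ is a }C^j\text{ isometric embedding}\}.
$$

Here "isometric" means that $G$ preserves the Riemannian metric. Apart from the reach condition, no bound is imposed on the derivatives of $G$.

**Theorem 1.** *Let $2\le j\le\infty$. Let $M_0$ be a $C^j$ manifold with $\Delta(M_0)>\kappa$ that lies in a hyperplane of $\mathbb R^D$ and in the interior of $\mathcal K$. Then*
$$R_n(\mathcal I_j(M_0))\asymp\gamma_n^{2/d}.$$

For example, a round sphere in $\mathbb R^{d+1}$ is determined almost surely by $d+2$ observations. Its $C^\infty$ copies in $\mathbb R^{d+2}$ have the same minimax rate as the whole of $\mathcal M(\kappa)$.

For the remaining results let $D=d+1$, fix integers $2\le j<k$, and put
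$$N=2j+2.$$
Let $\mathcal T_k$ be the set of $M_0\in\mathcal M(\kappa)$ whose graph function over every tangent plane has weak derivatives up to order $k$ bounded by $L$ on the ball of radius $\kappa/8$.

The number $N$ comes from the following example. Suppose that the template contains the graph of $(r^2-|x|^2)^{j+1}$. All derivatives of this polynomial stay bounded as $r\to0$. Reflecting the part above $\{|x|<r\}$ gives a $C^j$ copy at distance of order $r^N$, and the sample is likely to miss that part when $r\asymp n^{-1/d}$. When $k>N$, a template has room for only boundedly many such features at full amplitude. The largest gaps of the sample, which produce the logarithm in $\gamma_n$, are unlikely to fall on them.

**Theorem 2.** *Suppose that $\kappa$ is small enough and $L$ large enough, depending on $d$, $k$ and $\mathcal K$. There is $c>0$ with the following properties.*

*(a) If $k\le N$, a single template $M_0\in\mathcal T_k$ satisfies $R_n(\mathcal I_j(M_0))\ge c\gamma_n^{k/d}$ for all large $n$.*

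*(b) For each large $n$, some $C^\infty$ template $M_0\in\mathcal T_k$ satisfies $R_n(\mathcal I_j(M_0))\ge cn^{-N/d}$.*

*(c) For every sequence $a_n\to0$, a single $C^\infty$ template $M_0\in\mathcal T_k$ satisfies $R_n(\mathcal I_j(M_0))\ge a_nn^{-N/d}$ for infinitely many $n$.*

**Theorem 3.** *Let $d\ge3$. Put $\psi_n=\gamma_n^{k/d}$ if $k\le N$ and $\psi_n=n^{-N/d}$ if $k>N$. There is a constant $C$ such that, for all large $n$,*
$$R_n\Big(\bigcup_{M_0\in\mathcal T_k}\mathcal I_j(M_0)\Big)\le C\psi_n .$$

**Corollary 4.** *For $d\ge3$, and $\kappa$ and $L$ as in Theorem 2,*
$$\sup_{M_0\in\mathcal T_k}R_n(\mathcal I_j(M_0))\ \asymp\ R_n\Big(\bigcup_{M_0\in\mathcal T_k}\mathcal I_j(M_0)\Big)\ \asymp\ \psi_n .$$

In the worst case, therefore, knowing the template is worth no more than knowing that a smooth template exists.

**Remark 1** (Other observation schemes)**.** The lower bounds use only uniform distributions. They remain valid if each $Y_i$ is observed together with its preimage on the template. They also hold in the clutter model of Genovese et al. (2012), because the statistician can simulate the clutter.

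**Remark 2** (Cases not covered)**.** Kim and Zhou allow $C^1$ manifolds of positive reach, which corresponds to $j=1$. The proof of Theorem 2(b) applies unchanged and gives the lower bound $n^{-4/d}$. We do not prove a matching upper bound for $j=1$, nor for surfaces in $\mathbb R^3$. The estimator in Theorem 3 is not claimed to be computationally efficient.

## 3. Proof of main results

The lower bounds are proved in Section 3.1. The upper bound takes three steps: (i) reduction of isometry to a local polynomial model with unknown signs, (ii) an interpolation inequality for that model, and (iii) a count of the places where a large gap can cause a large error.

We write $B_r$ for the closed ball of radius $r$ about the origin. The constants $c,C$ do not depend on $n$ and may change from line to line. In Sections 3.2–3.5 they are also uniform over manifolds and templates.

We use the standard consequences of $\Delta(M)\ge\kappa$ (Federer, 1959; Divol, 2021, Section 2). Within distance $c\kappa$ of $p\in M$, the manifold is a graph with slope at most $1$ and bounded Hessian over any plane making a small angle with $T_pM$. At these scales geodesic and Euclidean distances are comparable, and balls of radius $r$ have volume of order $r^d$. The total volume is bounded over $\mathcal M(\kappa)$.

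### 3.1. Construction of isometric sub-parameter spaces

The first lemma is a Bayesian form of Kim and Zhou's occupancy argument.

**Lemma 5.** *Let $G_s$, $s\in\{-1,1\}^m$, be isometric embeddings of $M_0$ with images in $\mathcal C$. Let $V_1,\dots,V_m\subset M_0$ be disjoint sets, each of uniform probability at most $p$, where $m(1-p)^n\ge1/2$. Suppose that whenever $s$ and $s'$ differ only in coordinate $l$, we have $G_s=G_{s'}$ outside $V_l$ and $H(G_s(M_0),G_{s'}(M_0))\ge\delta$. Then $R_n(\mathcal C)\ge\delta/6$.*

The condition on $m$ and $p$ holds if $p\le\gamma_n/4$ and $m\ge\sqrt n$. It also holds if $m=1$ and $p\le1/(2n)$.

**Lemma 6.** *Let $M_0$ be $C^2$ with $\Delta(M_0)>\kappa$. If $w:M_0\to\mathbb R^D$ has small enough $C^{1,1}$ norm, then $x\mapsto x+w(x)$ is an embedding whose image has reach at least $\kappa$.*

*Proof of Theorem 1.* The upper bound holds over all of $\mathcal M(\kappa)$ (Genovese et al., 2012; Kim and Zhou, 2015, Corollary 2).

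For the lower bound, choose coordinates with $M_0\subset\mathbb R^{D-1}\times\{0\}$, and let $z_0$ maximize $|z|$ on $M_0$. Then $\langle z_0,x-z_0\rangle\le-|x-z_0|^2/2$ on $M_0$. In particular, $z_0$ is a normal vector at $z_0$, and the second fundamental form in this direction is negative definite.

For $z$ near $z_0$, let $\nu_z$ be the normalized projection of $z_0$ onto the normal space at $z$. There is a neighbourhood $V$ of $z_0$ in $M_0$ such that
$$
\langle\nu_z,x-z\rangle\le-c|x-z|^2\qquad(z\in V,\ x\in M_0).\tag{1}
$$
For $x$ near $z_0$ this follows from Taylor's formula and continuity of the second derivatives. For the other $x$ it follows from compactness.

Put $\phi_z(x)=1+r^{-2}\langle\nu_z,x-z\rangle$. By (1), $\phi_z\le1$ on $M_0$, and the cap $V_z=\{x\in M_0:\phi_z(x)>0\}$ lies within distance $Cr$ of $z$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,\infty)$. For a small $a>0$ define
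$$
w_z^\pm(x)=r^2\int_0^{\phi_z(x)}\Big[\big(\cos(a\chi(t))-1\big)\nu_z\pm\sin(a\chi(t))\,e_D\Big]dt .
$$
On $\mathbb R^{D-1}$, the differential of $x\mapsto x+w_z^\pm(x)$ rotates $\nu_z$ towards $\pm e_D$ and fixes the vectors orthogonal to $\nu_z$. Hence this map preserves the metric of $M_0$ exactly.

On $M_0$ the function $w_z^\pm$ vanishes outside $V_z$. On $V_z$ the tangential part of $\nu_z$ is $O(r)$, so the first two derivatives of $\phi_z|_{M_0}$ are $O(r^{-1})$ and $O(r^{-2})$. It follows that $\|w_z^\pm\|_{C^2(M_0)}\le Ca$, uniformly in $r$.

Choose $m\ge cr^{-d}$ points $z_l\in V$ whose caps are at mutual distance at least $r$, and set
$$G_s(x)=x+\sum_lw_{z_l}^{s_l}(x).$$
For a small fixed $a$, Lemma 6 shows that $G_s(M_0)\in\mathcal I_j(M_0)$.

The last coordinate of $G_s(z_l)$ is $s_l\delta$, where $\delta=r^2\int_0^1\sin(a\chi(t))\,dt$. After $s_l$ is reversed, every point of the manifold within distance $r/2$ of $z_l$ has last coordinate zero or of the opposite sign. The two manifolds are therefore at least $\delta$ apart. Lemma 5, with $r$ a small multiple of $\gamma_n^{1/d}$, completes the proof. □

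*Proof of Theorem 2.* Fix a $C^\infty$ hypersurface in the interior of $\mathcal K$ that contains a flat disc. We replace the disc by the graph of a function $f_0$ that is supported in a fixed smaller disc and has small derivatives up to order $k$. For small $\kappa$ and large $L$, the result belongs to $\mathcal T_k$ by Lemma 6.

The metric of a graph is $I+\nabla f_0\nabla f_0^T$. Suppose that $f_0$ and its derivatives up to order $j$ vanish on the boundary of a ball. Changing the sign of $f_0$ in that ball then gives a $C^j$ isometric copy, which lies in $\mathcal M(\kappa)$ by Lemma 6. Since all slopes are small, the change moves the manifold by at least $|f_0(x)|$ in Hausdorff distance, where $x$ is the centre of the ball.

Fix disjoint balls $U_i$ in the smaller disc, with centres $x_i$ and radii $c/i^2$.

(a) Let $\zeta$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. For each large $i$, put $r=2^{-i}$ and place at least $c(2^i/i^2)^d$ disjoint bumps $ar^k\zeta((x-y)/r)$ in $U_i$. The sum $f_0$ of all these bumps has weak derivatives up to order $k$ bounded by $Ca$. Given $n$, take the smallest $i$ for which every bump in $U_i$ has probability at most $\gamma_n/4$. Then $r\asymp\gamma_n^{1/d}$, and $U_i$ contains more than $\sqrt n$ bumps. Apply Lemma 5 to their signs.

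(b) Let $\zeta_i$ be a smooth cutoff supported in $U_i$ and equal to $1$ near $x_i$. Put
$$F_{i,r}(x)=\zeta_i(x)\,(r^2-|x-x_i|^2)^{j+1}.$$
For fixed $i$, each derivative of $F_{i,r}$ is bounded uniformly in $r\le1$. Take $f_0=aF_{1,r}$ with $r=cn^{-1/d}$. Lemma 5, applied to the single ball $\{|x-x_1|<r\}$, gives the bound $ar^N/6$.

(c) Choose $\beta_i>0$ so that $\beta_iF_{i,r}$ has $C^{k+i}$ norm at most $a2^{-i}$ for all $r\le1$. Then choose an increasing sequence $n_i$ such that, with $r_i=cn_i^{-1/d}$, we have $\zeta_i=1$ on $\{|x-x_i|\le r_i\}$ and $\beta_ir_i^N/6\ge a_{n_i}n_i^{-N/d}$. The function $f_0=\sum_i\beta_iF_{i,r_i}$ is $C^\infty$, and the argument of (b) applies at each $n_i$. □

### 3.2. From isometry to signs

From now on $d\ge3$, and $\mathcal C$ denotes the union in Theorem 3. The classes $\mathcal T_k$ decrease with $k$, so we may assume that $k\le N+1$.

The next lemma is Sacksteder's theorem. We include a proof because we need it for embeddings that are only $C^2$.

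**Lemma 7.** *Let $G:M_0\to\mathbb R^{d+1}$ be a $C^2$ isometric embedding of a closed $C^2$ hypersurface, where $d\ge3$. At each point, the second fundamental forms of $M_0$ and of $G$ agree up to sign.*

Call a point of $M\in\mathcal C$ *degenerate* if a graph function $f$ of $M$ satisfies $D^2f=\dots=D^jf=0$ there. Equivalently, the second fundamental form vanishes there together with its derivatives up to order $j-2$.

**Lemma 8.** *Let $M=G(M_0)\in\mathcal C$, and let $f$ be a graph function of $M$ on $B_r$ with slope at most $1$, where $r$ is small.*

*(a) Away from degenerate points, the derivatives of $f$ of orders $1,\dots,k$ are bounded by $C$. On all of $B_r$, $D^jf$ is $C$-Lipschitz.*

*(b) If $|\nabla f(0)|\le C_0r^j$, there is a polynomial $P$ of degree less than $k$, with bounded coefficients, such that*
$$\min_\pm|D^jf(x)\pm D^jP(x)|\le Cr^{k-j}\qquad(x\in B_r),$$
*where $C$ depends on $C_0$. If the graph is taken over $T_pM$ with origin $p$, then $P$ can be taken to be the Taylor polynomial of the graph function of $M_0$ over its tangent plane at $G^{-1}(p)$.*

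### 3.3. Interpolation with unknown signs

For a polynomial $P$, let $P_i$ be its homogeneous part of degree $i$, and let $\|P_i\|=\max_{|v|=1}|P_i(v)|$. The next lemma shows that sign changes can hide an error only through the terms of degree $N$.

**Lemma 9.** *There are $\eta,C_1>0$, depending only on $d$ and $j$, with the following property. Let $m\in\{1,d\}$ and $\epsilon>0$. Let $u,\tilde u$ be $C^j$ functions on $B_1\subset\mathbb R^m$, and let $P,\tilde P$ be polynomials of degree at most $N$. Suppose that, at every point,*
$$\min_\pm|D^ju\pm D^jP|\le\epsilon,\qquad\min_\pm|D^j\tilde u\pm D^j\tilde P|\le\epsilon,$$
*and that $|u-\tilde u|\le\epsilon$ on an $\eta$-dense subset of $B_1$. If $|u(0)-\tilde u(0)|>C_1\epsilon$, then*
$$|u(0)-\tilde u(0)|\le C_1\|P_N\|,$$
*and, when $m=1$, also $\sup_{B_1}|P^{(j)}|\le C_1\|P_N\|$.*

We fix $\eta$ small enough that the following also holds. If $i\le N+1$, $|D^ig|\le K$ on $B_r$, and $|g|\le Kr^i$ on an $\eta r$-dense subset of $B_r$, then
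$$
|D^lg|\le CKr^{i-l}\quad\text{on }B_r\qquad(0\le l\le i).\tag{2}
$$
This follows from Taylor's formula, since by Markov's inequality a polynomial of degree at most $N$ is bounded on a ball by twice its maximum on a sufficiently dense subset.

We can now define the estimator. Fix a Hausdorff dense sequence in $\mathcal C$. Let $\hat M$ be its first member that passes at distance less than $\omega=n^{-N-1}$ from every observation. Such a member exists almost surely, and $\hat M$ is measurable. For $p\in M$ put $e(p)=\operatorname{dist}(p,\hat M)$.

Let $f$ be the graph function of $M$ over $T_pM$, and let $n^{-1/d}\le r\le c$. Say that the sample *fills* $(p,r)$ if the observations on the graph above $B_r$ project to an $\eta r$-dense subset of $B_r$.

Suppose that it does. Take observations that project near $0,re_1,\dots,re_d$. By Federer's inequality, (7) below, their differences lie within $Cr^2$ of a tangent plane of $\hat M$ near $p$. That plane therefore makes an angle $O(r)$ with $T_pM$. So near $p$ the manifold $\hat M$ is the graph of a function $\tilde f$ over $T_pM$. The difference $h=f-\tilde f$ satisfies
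$$e(x,f(x))\le|h(x)|\le2e(x,f(x))\qquad(x\in B_r).$$

In particular $|h|\le2\omega$ at the observations. Lemma 8(a) and (2) give $|\nabla\tilde f(0)|=|\nabla h(0)|\le Cr^j$. Hence Lemma 8(b) provides polynomials $P$ and $\tilde P$ for $f$ and $\tilde f$. Apply Lemma 9 to $f(r\,\cdot)$ and $\tilde f(r\,\cdot)$ with $\epsilon=Cr^k$. Since $P$ has bounded coefficients,
$$
e(p)\le Cr^{\min(k,N)}\qquad\text{whenever the sample fills }(p,r).\tag{3}
$$

If, for one small $r$, the sample fills $(p,r)$ for every $p\in M$, then
$$
H(\hat M,M)\le2\sup_{p\in M}e(p).\tag{4}
$$
Indeed, a point of $\hat M$ within distance $r$ of $M$ equals $(0,\tilde f(0))$ in the chart at its nearest point $p\in M$. Its distance from $M$ is thus at most $2e(p)<r$. As $\hat M$ is connected, this accounts for all of its points.

### 3.4. Removing the logarithm

For a scale $\rho$, take a maximal $(\eta\rho/4)$-separated subset of $M$, and call its elements *nodes*. A node is *empty* if the open ball of radius $\eta\rho/8$ about it contains no observation. These balls are disjoint, so
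$$
\mathbb P(\text{$l$ given nodes are all empty})\le\exp(-c\,l\,n\rho^d).\tag{5}
$$
Call $y\in M$ *good* if no empty node lies within distance $2\rho$ of it. In that case there is an observation within $3\eta\rho/8$ of $y$, and the sample fills $(y,\rho)$.

In the rest of this subsection $k=N+1$ and $\rho=(A/n)^{1/d}$, where $A$ is a large constant. For $\lambda\in\{4,8,16,\dots\}$, call $p\in M$ *$\lambda$-regular* if every connected subset of $M\cap B(p,2\lambda\rho)$ of diameter at least $\eta\lambda\rho/4$ contains a good point.

Let $p$ be $\lambda$-regular and $r=\lambda\rho$. In the chart at $p$, every segment of length $\eta r/4$ in $B_r$ contains the projection of a good point. Consequently the sample fills $(p,r)$.

**Lemma 10.** *If $A$ is large enough and a nonrandom set $E\subset M$ is covered by $J$ balls of radius $\rho$, then*
$$\mathbb P(\text{some }p\in E\text{ is not $\lambda$-regular})\le CJ\lambda^de^{-c\lambda}.$$

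Taking $E=M$, we obtain a power of two $\lambda_n\asymp\log n$ such that all points are $\lambda_n$-regular with probability at least $1-n^{-N}$.

**Lemma 11.** *For large $n$ and $4\le\lambda\le\lambda_n$, there is a nonrandom set $E_\lambda\subset M$, covered by $C\lambda^{(2N+1)d}$ balls of radius $\rho$, such that every $\lambda$-regular point $p\notin E_\lambda$ satisfies $e(p)\le C\rho^N$.*

The important feature is that the number of balls does not depend on $n$.

### 3.5. Proof of Theorem 3

If $k\le N$, take $\rho=(A\gamma_n)^{1/d}$ with $A$ large. By (5), no node is empty with probability at least $1-n^{-N}$. On that event, (3) and (4) give $H(\hat M,M)\le C\gamma_n^{k/d}$. On its complement the loss is at most $\operatorname{diam}\mathcal K$.

Now let $k=N+1$ and $\rho=(A/n)^{1/d}$, and suppose that all points are $\lambda_n$-regular. Given $p$, let $\lambda$ be the smallest value for which $p$ is $\lambda$-regular. By (3), $e(p)\le C\lambda^N\rho^N$. By Lemma 11, $e(p)\le C\rho^N$ unless $p\in E_\lambda$. Hence (4) gives
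$$
H(\hat M,M)\le C\rho^N\Big(1+\sum_{8\le\lambda\le\lambda_n}\lambda^N\,\mathbb 1\{\text{some }p\in E_\lambda\text{ is not }(\lambda/2)\text{-regular}\}\Big),\tag{6}
$$
where the sum runs over powers of two. By Lemma 10,
$$
\mathbb E H(\hat M,M)\le C\rho^N\Big(1+\sum_\lambda\lambda^{N+(2N+2)d}e^{-c\lambda}\Big)+n^{-N}\operatorname{diam}\mathcal K\le Cn^{-N/d}.\qquad\square
$$

## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 5

Draw $s$ uniformly. Independently draw $X_1,\dots,X_n$ uniformly on $M_0$, and set $Y_i=G_s(X_i)$. Given $s$, the $Y_i$ are uniform on $G_s(M_0)$.

Let $W$ count the sets $V_l$ that contain no $X_i$. Then $\mathbb EW\ge1/2$. Since $1-p_1-p_2\le(1-p_1)(1-p_2)$, the events being counted are pairwise negatively correlated, so $\mathbb EW^2\le\mathbb EW+(\mathbb EW)^2$. Thus
$$\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge1/3.$$
Fix the $X_i$ with $W>0$, and let $V_l$ be the first empty set. Reversing $s_l$ pairs the sign vectors without changing the data. By the triangle inequality, the average loss within each pair is at least $\delta/2$. □

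### 4.2. Proof of Lemma 6

By Federer (1959, Theorem 4.18), $\Delta(M)\ge\kappa$ if and only if
$$
\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\kappa)\qquad(x,y\in M).\tag{7}
$$
Let $G(x)=x+w(x)$ with $\|w\|_{C^{1,1}}\le a$, and let $v$ be the projection of $y-x$ onto $T_xM_0$. Then
$$
|G(y)-G(x)-dG_xv|\le\Big(\frac1{2\Delta(M_0)}+Ca\Big)|y-x|^2,\qquad|G(y)-G(x)|\ge(1-Ca)|y-x|.
$$
For small $a$, therefore, $G$ is an embedding and its image satisfies (7). □

### 4.3. Proof of Lemma 7

We begin with a local fact, following the method of Hartman and Nirenberg (1959). Let $u$ be a vector valued $C^2$ function such that the map $Du$ has constant rank $m<d$ on an open set $V\subset\mathbb R^d$. Let $K(x)$ be the common kernel of the Hessians of its components.

Locally, $Du=\Gamma\circ\theta$ for a $C^1$ submersion $\theta$ into $\mathbb R^m$ and a $C^1$ map $\Gamma$. The differential of $Du(x)x-u(x)$ vanishes on $K(x)$, so this function has the form $\Lambda\circ\theta$ with $\Lambda$ of class $C^1$. Differentiating gives
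$$(D\Gamma(\theta(x))\xi)\,x=D\Lambda(\theta(x))\xi\qquad(\xi\in\mathbb R^m).$$
Subtract these identities at two points $x,x'$ of one level set of $\theta$. By symmetry of the Hessians, $x'-x\in K(x)$. The level set has dimension $d-m$, so it is an open piece of $x+K(x)$. By continuation, $Du$ is constant along any segment in $V$ that starts at $x$ in a direction of $K(x)$.

Given $v\in K(x_0)$, there is a $C^1$ field $w(x)\in K(x)$ near $x_0$ with $w(x_0)=v$. To construct it, use the $C^1$ coordinates $(\theta,z)$, where $z$ is the projection onto $K(x_0)$. For a small fixed $s$, let $sw(x)$ be the vector from $x$ to the point with coordinates $(\theta(x),z(x)+sv)$. Differentiating $Du(x+tw(x))=Du(x)$ gives, componentwise,
$$
D^2u(x_0+tv)\,\big(I+tDw(x_0)\big)=D^2u(x_0),\tag{8}
$$
as long as the segment from $x_0$ to $x_0+tv$ lies in $V$.

Now let $\alpha,\beta$ be the second fundamental forms of $M_0$ and $G$, with unit normals $\nu_0,\nu$. The Gauss equation, which holds for $C^2$ embeddings in the sense of distributions, shows that $\alpha$ and $\beta$ have the same $2\times2$ minors. There are three cases.

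- If $\operatorname{rank}\alpha\ge3$, then $\beta=\pm\alpha$. This is the algebraic lemma behind the Beez–Killing theorem (Spivak, 1979, Chapter 12).
- If $\operatorname{rank}\alpha=2$, then $\beta$ has rank $2$ and the same range.
- If $\operatorname{rank}\alpha\le1$, then $\operatorname{rank}\beta\le1$.

So on the open set $\Omega=\{\beta\ne\pm\alpha\}$, the space $\ker\alpha\cap\ker\beta$ has codimension at most $2<d$.

Suppose that $\Omega$ is nonempty, and let $\Omega'$ be the open subset of $\Omega$ where this codimension is largest. Identify $M_0$ with its image under $x\mapsto(x,G(x))\in\mathbb R^{2d+2}$. This image has second fundamental form $(\alpha\nu_0,\beta\nu)$. By the local fact, $\Omega'$ contains a straight segment along which the tangent plane is constant. Extend the segment as far as possible. By compactness it has an endpoint $x_1$.

Write the manifold near $x_1$ as the graph of $u$ over that tangent plane, and choose $x_0$ on the segment near $x_1$. The normal vectors $(\nu_0,\pm\nu)$ are constant along the segment, and the corresponding components of $D^2u$ are $\alpha\pm\beta$. By continuity, (8) holds at $x_1$. Hence neither $\alpha+\beta$ nor $\alpha-\beta$ vanishes at $x_1$, and the codimension of the common kernel does not drop there. So $x_1\in\Omega'$, and the segment extends beyond $x_1$, a contradiction. □

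### 4.4. Proof of Lemma 8

The forms $\alpha$ and $\beta$ are of class $C^{j-2}$, and $|\alpha|=|\beta|$ by Lemma 7. Therefore $G$ matches the degenerate points of $M_0$ with those of $M$.

At any other point, one of $\alpha\pm\beta$ has a nonzero derivative of order at most $j-2$. It is then nonzero on a dense subset of a neighbourhood, so by Lemma 7 the other one vanishes on that neighbourhood. Thus $\beta=\sigma\alpha$ away from degenerate points, with a locally constant sign $\sigma$.

By the Gauss and Weingarten formulas, the orthogonal map that extends $dG$ and sends $\nu_0$ to $\sigma\nu$ has zero derivative there. So $G$ is locally a rigid motion, which gives the first assertion of (a). The second follows because $D^jf$ is continuous, vanishes at degenerate points, and has bounded derivative elsewhere.

For (b), suppose first that there is no degenerate point above $B_r$. Take for $P$ the Taylor polynomial of $f-f(0)$. The graph is congruent to a piece of $M_0$, which gives the last assertion in this case.

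Otherwise, let $f_0$ be the graph function of $M_0$ over its tangent plane at $G^{-1}(0,f(0))$. Put
$$U(x)=r^{-j-1}f(rx),\qquad U_0(x)=r^{-j-1}f_0(rx).$$
Taylor's formula at the degenerate point and the bound on $\nabla f(0)$ show that $U$ and $U_0$ have bounded derivatives of orders $1,\dots,j+1$, on $B_1$ and $B_2$ respectively.

In the rescaled coordinates, $G^{-1}$ is a $C^j$ map $\varphi$ with $\varphi(0)=0$. It is an isometry between the metrics $I+r^{2j}\nabla U\nabla U^T$ and $I+r^{2j}\nabla U_0\nabla U_0^T$. After an orthogonal change of the template coordinates, $D\varphi(0)=I+O(r^{2j})$. The Christoffel symbols $\Gamma,\Gamma_0$ of these metrics are $O(r^{2j})$ in $C^{j-2}$, and
$$D^2\varphi=D\varphi\,\Gamma-(\Gamma_0\circ\varphi)(D\varphi,D\varphi).$$
Consequently $\varphi=\mathrm{id}+O(r^{2j})$ in $C^j$.

The identity $\beta=\sigma\alpha$ reads
$$
D^2U=\sigma\left(\frac{1+r^{2j}|\nabla U|^2}{1+r^{2j}|\nabla U_0\circ\varphi|^2}\right)^{1/2}(D^2U_0\circ\varphi)(D\varphi,D\varphi).
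$$
Differentiate it $j-2$ times away from degenerate points, and use that $D^jU_0$ is Lipschitz. This gives $D^jU=\sigma D^jU_0+O(r^{2j})$. The same estimate holds at degenerate points, where $D^jU=0=D^jU_0\circ\varphi$.

Undoing the scaling gives $\min_\pm|D^jf\pm D^jf_0|\le Cr^{2j+1}$. Since $k-j\le j+3\le2j+1$, the Taylor polynomial of $f_0$ has the required property. □

### 4.5. Proof of Lemma 9

Put $h=u-\tilde u$, $S=\sup_{B_1}|D^jP|$ and $\tilde S=\sup_{B_1}|D^j\tilde P|$.

*Step 1: two balls on which the signs are constant.* There are $c_0=c_0(d,j)\in(0,1/4)$ and a point $z$ with $1/4\le|z|\le1/2$ such that
$$|D^jP|\ge c_0S,\qquad|D^j\tilde P|\ge c_0\tilde S\qquad\text{on }B(z,c_0)\cup B(-z,c_0).$$
To see this, put $g=|D^jP|^2/S^2$, or $g=1$ if $S=0$, and define $\tilde g$ in the same way. These polynomials have bounded degree and supremum $1$ on $B_1$. A product of nonzero polynomials is nonzero. By compactness, the maximum of $g(x)g(-x)\tilde g(x)\tilde g(-x)$ over $1/4\le|x|\le1/2$ is therefore bounded below. The factors have bounded gradients, and the claim follows.

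If $c_0S>\epsilon$, continuity forces the sign in the hypothesis on $u$ to be constant on each of the two balls. Otherwise either sign will do, with error $C\epsilon$. The same holds for $\tilde u$.

Thus on each ball $h$ is within $C\epsilon$, in $C^j$ norm, of a polynomial of degree at most $N$ whose $j$th derivative is $\sigma D^jP-\tilde\sigma D^j\tilde P$, for some signs $\sigma,\tilde\sigma$. This polynomial is $O(\epsilon)$ at the points of the $\eta$-dense set in the ball. For small $\eta$, all its coefficients are therefore $O(\epsilon)$. We conclude that $D^j\tilde P=\pm D^jP+O(\epsilon)$ on all of $B_1$, and that $h$ and its derivatives up to order $j$ are $O(\epsilon)$ at $\pm z$.

*Step 2: counting oscillations.* Restrict all functions to the segment $t\mapsto tz$, $t\in[-1,1]$, and put
$$q(t)=\frac{d^j}{dt^j}P(tz).$$
By Step 1 there is $\tau=C\epsilon$ such that $u^{(j)}$ and $\tilde u^{(j)}$ are each pointwise within $\tau$ of $q$ or $-q$, and $|h^{(i)}(\pm1)|\le\tau$ for $i\le j$.

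Suppose that $|h(0)|\ge7\cdot4^j\tau$. We claim that, for $0\le i\le j$, there are $i+1$ points of $(-1,1)$ at which $h^{(i)}$ alternates in sign and has absolute value at least $7\cdot4^{j-i}\tau$. Given such points for some $i<j$, add the two endpoints. The $i+2$ successive increments of $h^{(i)}$ alternate in sign and have at least half that size. The intervals have length at most $2$, so the mean value theorem proves the claim for $i+1$.

Since $|h^{(j)}|\le2|q|+2\tau$, we have $|q|\ge5\tau/2$ at the $j+1$ points obtained for $i=j$. On a component of $\{|q|>2\tau\}$, the signs for $u$ and $\tilde u$ are constant. If they agree, then $|h^{(j)}|\le2\tau$ on the component. If they differ, then $|h^{(j)}|>2\tau$ throughout, so $h^{(j)}$ has constant sign and the component contains neither $1$ nor $-1$.

The $j+1$ points therefore lie in distinct components of the second kind. Each such component contains a zero of $q'$. But $q'$ has degree at most $N-j-1=j+1$, and its coefficient of $t^{j+1}$ is a constant multiple of $P_N(z)$. Factoring $q'$ gives $\sup|q'|\le C|P_N(z)|$.

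The function $|q|$ takes the value $2\tau$ and also a value at least $5\tau/2$. Hence both $\tau$ and $\sup|q|$ are at most $C|P_N(z)|$. Integrating $h^{(j)}$ from an endpoint gives $|h(0)|\le C|P_N(z)|$. When $m=1$, the bound on $q$ gives the bound on $P^{(j)}$, because $|z|\ge1/4$. □

### 4.6. Proof of Lemma 10

Join two nodes if their distance is at most $4\rho$. The degrees in this graph are bounded by a constant $K$ that does not depend on $A$. By (5), the probability that a given node starts a path of $l$ distinct empty nodes is at most $(Ke^{-cA})^l$. For large $A$ this is at most $e^{-l}$.

A connected set without good points is covered by the closed balls of radius $2\rho$ about the empty nodes. So if $p$ is not $\lambda$-regular, a path of at least $c\lambda-C$ distinct empty nodes starts within distance $(2\lambda+2)\rho$ of $p$. For $p\in E$ there are at most $CJ\lambda^d$ possible starting nodes. A union bound completes the proof. □

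### 4.7. Proof of Lemma 11

Put $r=\lambda\rho$. Since $\lambda\le\lambda_n$, we have $r^{N+1}\le\rho^N$ for large $n$. For $p\in M$, let $f_0$ be the graph function of $M_0$ over its tangent plane at $G^{-1}(p)$, and let $P$ be its Taylor polynomial of degree $N$. For a constant $C_2$ fixed below, define $E_\lambda$ as the set of $p$ such that
$$
\min_{|v|=1}|P_N(v)|\ge\lambda^{-N},\qquad\|P_i\|\le C_2r^{N-i}\quad(2\le i<N).\tag{9}
$$

*Step 1: large errors occur only in $E_\lambda$.* Let $p$ be $\lambda$-regular with $e(p)>C_3\rho^N$, where $C_3$ is large. Use the notation $f,\tilde f,h,\tilde P$ of Section 3.3.

Fix any unit vector $v$. The projections of good points are $\eta r$-dense in the diameter of $B_r$ in direction $v$. At those points $|h|\le C\rho^N$, by (3) at scale $\rho$. We can therefore apply Lemma 9 in dimension one to $t\mapsto f(trv)$ and $t\mapsto\tilde f(trv)$, with $\epsilon=C\rho^N$. It gives
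$$C_3\rho^N\le C_1r^N|P_N(v)|,$$
which implies the first condition in (9).

The last assertion of Lemma 9 gives $|P_i(v)|\le Cr^{N-i}$ for $i\ge j$. By symmetry the same bounds hold for $\tilde P$. Since $v$ is arbitrary, Lemma 8(b) yields
$$|D^jf|+|D^j\tilde f|\le Cr^{N-j}\quad\text{on }B_r .$$
By (2), it follows that $|D^2h|\le Cr^{N-2}$ on $B_r$.

At least one of the two graphs has a degenerate point above $B_r$. Otherwise Lemma 8(a) and (2) would give $e(p)\le Cr^{N+1}\le C\rho^N$, contrary to the choice of $C_3$. By Taylor's formula at that point, the Hessian of that graph function is $O(r^{N-2})$ on $B_r$. In either case, $|D^2f|\le Cr^{N-2}$ on $B_r$.

By Lemma 7 the same bound holds for $D^2f_0$ on $B_{r/2}$, and hence for $D^2P$. This is the second condition in (9), for a suitable $C_2$.

*Step 2: covering $E_\lambda$.* Let $p\in E_\lambda$. For $|v|=1$ and $r\le t\le\kappa/8$, (9) and Taylor's formula give
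$$
|D^2f_0(tv)(v,v)|\ge\lambda^{-N}t^{N-2}-Crt^{N-3}-Ct^{N-1}.
$$
The right side is at least $\frac12\lambda^{-N}t^{N-2}$ when $C\lambda^Nr\le t\le c\lambda^{-N}$. On the other hand, at every point of $E_\lambda$ the second fundamental form has norm at most $Cr^{N-2}$. After adjusting the constants, no two points of $E_\lambda$ have geodesic distance between $C\lambda^{N+1}\rho$ and $c\lambda^{-N}$.

A maximal $c\lambda^{-N}$-separated subset of $E_\lambda$ has at most $C\lambda^{Nd}$ points. Every point of $E_\lambda$ lies within $c\lambda^{-N}$ of one of them, and hence within $C\lambda^{N+1}\rho$. Each geodesic ball of that radius is covered by $C\lambda^{(N+1)d}$ balls of radius $\rho$. This gives $C\lambda^{(2N+1)d}$ balls in all. □

## References

Aamari, E. and C. Levrard (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete and Computational Geometry 59*, 923–971.

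Aamari, E. and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics 47*, 177–204.

Arias-Castro, E. and P. A. Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Bartoli, A., Y. Gérard, F. Chadebecq, T. Collins, and D. Pizarro (2015). Shape-from-template. *IEEE Transactions on Pattern Analysis and Machine Intelligence 37*, 2099–2118.

Dajczer, M. and R. Tojeiro (2019). *Submanifold Theory: Beyond an Introduction*. New York: Springer.

Divol, V. (2021). Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics 15*, 5888–5932.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society 93*, 418–491.

Genovese, C. R., M. Perone-Pacifico, I. Verdinelli, and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics 40*, 941–963.

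Hartman, P. and L. Nirenberg (1959). On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics 81*, 901–920.

Kim, A. K. H. and H. H. Zhou (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics 9*, 1562–1582.

Sacksteder, R. (1962). The rigidity of hypersurfaces. *Journal of Mathematics and Mechanics 11*, 929–939.

Spivak, M. (1979). *A Comprehensive Introduction to Differential Geometry*, Volume V (2nd ed.). Publish or Perish.
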